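# Fast Rates in Contrastive Learning: The Exact Cost of In-Batch Negatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimizers of the InfoNCE and CLIP losses when $n$ training pairs are cut into batches of size $K$ and each pair supplies negatives to the rest of its batch. Existing guarantees count a batch as one observation, or converge at the slow rate $n^{-1/2}$ with constants exponential in the inverse temperature. We show that reusing negatives has a single statistical cost: the learned score may have *hubs*, rare candidates that attract many queries. Up to a measure of hubness, which also bounds the error from below, the squared Hellinger error obeys the maximum likelihood rate for $n$ independent observations. This holds with an absolute constant, for every $K\le n$, and without any bound on the scores. For classes of $2^d$ scores whose logits have range $B\ge1$, the minimax excess risk of proper learners is of order $(d/n)M\log(1+e^B/M)$ with $M=\min(K,n/d)$, and InfoNCE attains it. A convex balancing step at test time lowers the factor multiplying $d/n$ to $B\log n$. For smooth and for finite-dimensional classes the factor disappears after a burn-in that does not depend on $K$.

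## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) are trained without drawing separate negative examples. The $n$ training pairs are cut into batches of size $K$, and the InfoNCE loss (van den Oord et al., 2018) asks each query to find its partner among the $K$ candidates of its batch. The $K$ terms of a batch share their candidates and are therefore dependent. Is such a sample worth $n$ observations, or only $n/K$? With batch sizes in the tens of thousands, the two answers are far apart.

If every query came with $K-1$ fresh negatives, the question would not arise. InfoNCE is then a conditional log-likelihood (Ma and Collins, 2018), and the theory of maximum likelihood applies (Barron and Cover, 1991; Wong and Shen, 1995; Zhang, 2006). For a finite, well-specified class $\mathscr S$ it gives, with probability $1-\delta$,

$$\text{squared Hellinger error}\ \le\ \frac{\log(|\mathscr S|/\delta)}{n}. \tag{1.1}$$

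Neither the temperature, nor the mutual information, nor $K$ appears.

Shared negatives have been handled in two ways. One treats each batch as a single observation (Chen et al., 2024; Oko et al., 2025), which replaces $n$ by $n/K$. The other bounds the effect of one pair on the loss (Lin and Mei, 2025). This keeps the sample size $n$, but the rate is $n^{-1/2}$ and the constant is exponential in the range of the logits. For CLIP that range can reach $200$. To our knowledge, no counterpart of (1.1) has been established for in-batch negatives.

In fact (1.1) is false as it stands. Take a score that is correct except that it gives a huge value to a set of candidates of probability $1/n$. With constant probability the training sample misses this set, and the score fits the data as well as the truth does. A fresh batch meets the set with probability of order $K/n$, and when it does, nearly all of its queries are misdirected. The error is of order $K/n$. Candidates of this kind are known in retrieval as hubs (Radovanović et al., 2010).

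We prove that hubs are the only obstruction to (1.1). We then determine what they cost in the worst case and give two ways to avoid that cost.

### 1.1 Contribution

Let $(X_i,Y_i)_{i\le n}$ be iid, with density $r$ relative to the product $\mathsf P_X\otimes\mathsf P_Y$ of the marginals. We call the $X_i$ *queries*, the $Y_j$ *candidates*, and a tuple $Y_G=(Y_j)_{j\in G}$ a *gallery*. A *score* is a real measurable function $s(x,y)$. It defines a retrieval distribution on $G$, to be compared with the Bayes posterior:

$$q_s^G(j\mid x)=\frac{e^{s(x,Y_j)}}{\sum_{k\in G}e^{s(x,Y_k)}},\qquad q_\star^G(j\mid x)=\frac{r(x,Y_j)}{\sum_{k\in G}r(x,Y_k)}.$$

The posterior corresponds to $s_\star=\log r$. We drop the superscript when $G=[K]$.

Let $K\ge2$ divide $n$. Let $\omega$ be a probability vector, chosen independently of the data, on the partitions $\Pi$ of $[n]$ into batches of size $K$. We study

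$$\widehat s\in\operatorname*{argmin}_{s\in\mathscr S}\mathcal L_n(s),\qquad \mathcal L_n(s)=-\sum_\Pi\frac{\omega_\Pi}{n}\sum_{I\in\Pi}\sum_{i\in I}\log q_s^I(i\mid X_i). \tag{1.2}$$

This covers fixed batches, any number of reshuffled epochs, the average over all $\binom nK$ batches, and the full batch $K=n$. The class $\mathscr S$ is *realizable* if it contains a score equal almost everywhere to $s_\star(x,y)+a(x)$ for some function $a$.

The excess InfoNCE risk and the Hellinger risk of a fixed score are

$$\mathcal E(s)=\mathbf E\,\mathrm{KL}\big(q_\star(\cdot\mid X_1)\,\|\,q_s(\cdot\mid X_1)\big),\qquad \mathcal H(s)=\mathbf E\,h^2\big(q_\star(\cdot\mid X_1),q_s(\cdot\mid X_1)\big).$$

Evaluated at $\widehat s$, they refer to a fresh batch. To quantify hubs, let

$$N_j(s)=\sum_{i=1}^K\mathbf E\big[q_s(j\mid X_i)\,\big|\,Y_{[K]}\big],\qquad \mathrm{Hub}(s)=\mathbf E\,(N_1(s)-2)_+.$$

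Thus $N_j(s)$ is the expected number of queries in the batch that retrieve candidate $j$. It equals $1$ for the Bayes posterior, and $\mathrm{Hub}(s)=0$ whenever no candidate receives more than twice this share.

**Informal version of Theorem 3.1 and Corollary 3.1.** *Let $\mathscr S$ be realizable, and let $\varepsilon^2$ be the rate that its entropy integral gives for $n$ independent observations. For every batch size, with probability $1-\delta$,*

$$\tfrac14\mathrm{Hub}(\widehat s)\ \le\ \mathcal H(\widehat s)\ \le\ \mathrm{Hub}(\widehat s)+C\Big(\varepsilon^2+\frac{\log(3/\delta)}n\Big),$$

*where $C$ is an absolute constant. For a finite class, $\varepsilon^2=\log|\mathscr S|/n$.*

We draw three consequences for the excess risk.

- For $2^d$ scores with logits of range $B$, the minimax excess risk of proper learners is of order $(d/n)M\log(1+e^B/M)$, where $M=K\wedge(n/d)$ (Theorem 3.2). In the worst case the sample size is indeed divided by the batch size, and this effect stops at $K\approx e^B$.
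- Balancing the candidates at test time replaces the factor $M\log(1+e^B/M)$ by $B\log(en)$ (Corollary 3.3).
- Under a weak equivalence of norms, the factor becomes an absolute constant after a burn-in that is free of $K$ (Corollary 3.4).

The upper bounds also hold for the symmetric CLIP loss, as explained after Theorem 3.1.

### 1.2 Proof Outline

We treat the randomness of the queries and that of the galleries separately.

- Given the candidates, the queries are independent. A single term of (1.2) is then not a log-likelihood, because its label is fixed. However, each label occurs exactly once in a batch, and the Hellinger affinities of the terms *sum* to the affinity of a correctly specified model. This gives (1.1) on the training galleries (Lemma 2.3).
- Passing to a fresh gallery is harder, since there may be only one training gallery. Up to a factor of two, the Hellinger error of a gallery is a least squares residual. Adding candidates cannot decrease this residual. Deleting each candidate with small probability, with arbitrary dependence, preserves a constant fraction of it on average (Lemma 2.2).
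- Marton's coupling turns a typical gallery into one of small error while rarely changing most candidates. We discard the few that are likely to change and apply the deletion property to the rest (Theorem 2.1).

These steps bound a *trimmed* risk, in which candidates may be discarded at a price. Chaining makes the bound uniform over $\mathscr S$. The corollaries estimate the cost of putting the discarded candidates back.

### 1.3 Further Preliminaries

**Notation.** Sample spaces are standard Borel, and $\widehat s$ is assumed to exist and to be measurable. The letter $C$ denotes absolute constants. We write $\|Z\|_{\Psi_1}=\sup_{m\ge1}m^{-1}\|Z\|_{L^m}$. For probability vectors let $h^2(p,q)=1-\sum_j\sqrt{p_jq_j}$. Then $h$ is a metric, and

$$2h^2\le\mathrm{KL},\qquad \|p-q\|_1\le\sqrt8\,h,\qquad \mathrm{KL}(p\|q)\le2(2+b)\,h^2(p,q)\ \text{ if }p\le e^bq. \tag{1.3}$$

The last inequality is from Birgé and Massart (1998).

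Unmarked integrals are with respect to $\mathsf P_X(dx)$, and we suppress $x$ inside them. Put $r_j=r(x,Y_j)$, $R_G=\sum_{j\in G}r_j$ and $R=R_{[K]}$. Integrands weighted by $R_G$ are zero where $R_G=0$. Given $Y_{[n]}$, the queries are independent and $X_i$ has density $r_i$. Hence

$$\int r_j=1,\qquad R_G\,q_\star^G(j)=r_j,\qquad \sum_{i\in G}\mathbf E[\varphi(X_i)\mid Y_{[n]}]=\int R_G\,\varphi, \tag{1.4}$$

where $\varphi$ may depend on the candidates. Finally, let $\Delta_n(s)=\mathcal L_n(s)-\mathcal L_n(s_\star)$, so that $\mathbf E\Delta_n(s)=\mathcal E(s)$.

**The critical radius.** Let $\mathcal N(u)$ be the least number of supremum-norm balls of radius $u$, centered in $\mathscr S$, that cover $\mathscr S$. The scores themselves may be unbounded. We call $\varepsilon\in(0,1/2]$ a *critical radius* if

$$\int_{\varepsilon^2}^{\varepsilon}\sqrt{\log\mathcal N(u)}\,du\le\sqrt n\,\varepsilon^2. \tag{1.5}$$

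This has the form of the condition of Wong and Shen (1995) for $n$ independent observations. It does not involve $K$.

## 2 Hellinger Affinity, Marton's Coupling and In-Batch Processes

We begin with two lemmas. Proofs for this section are in Appendix A. The first lemma is Marton's (1996) coupling form of Talagrand's (1995) convex distance inequality; see also Samson (2000).

**Lemma 2.1 (Marton's Coupling).** *Let $\mathsf P=\mathsf P_Y^{\otimes K}$ and $\mathsf Q\ll\mathsf P$. There is a coupling of $Y\sim\mathsf P$ and $Y'\sim\mathsf Q$ such that*

$$\mathbf E\sum_{j=1}^K\mathbf P(Y_j'\ne Y_j\mid Y)^2\le2\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

The second concerns the total Hellinger error of the queries belonging to a gallery,

$$H_s(Y_G)=\int R_G\,h^2(q_\star^G,q_s^G)\in[0,|G|],\qquad H_s(Y_\emptyset)=0.$$

By (1.4) and exchangeability, $\mathcal H(s)=K^{-1}\mathbf EH_s(Y_{[K]})$. With $w_j=e^{s(x,Y_j)}$, define also

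$$F_s(Y_G)=\int\min_{a\in\mathbb R}\sum_{j\in G}\big(\sqrt{r_j}-a\sqrt{w_j}\big)^2.$$

**Lemma 2.2 (Deleting Candidates).** *Fix a score $s$ and a gallery $Y_G$.*

1. *$H_s(Y_G)\le F_s(Y_G)\le2H_s(Y_G)$.*
2. *$F_s(Y_A)\le F_s(Y_G)$ for every $A\subset G$.*
3. *If $A\subset G$ is random and $\mathbf P(j\notin A)\le z$ for every $j\in G$, then $\mathbf E_AF_s(Y_A)\ge(1-2z)F_s(Y_G)$.*

One hub can change $H_s$ by almost $K$, so $H_s$ need not concentrate. The next definition limits the effect of any one candidate.

**Definition 2.1 (Trimmed Risk).** For $\lambda\ge1$, let

$$\mathcal T_\lambda(s)=\frac1K\,\mathbf E\min_{G\subset[K]}\big\{H_s(Y_G)+\lambda(K-|G|)\big\}.$$

The retained set $G$ is chosen before the queries are seen. In $\mathcal T_1$, each discarded pair is charged the largest error that a query can have. Note that $\mathcal T_1\le\mathcal T_\lambda\le\lambda\mathcal T_1$ and $\mathcal T_K=\mathcal H$.

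### 2.1 The Query Process

Given its gallery, a batch satisfies the same exponential inequality as $K$ independent observations.

**Lemma 2.3 (In-Batch Affinity).** *For every score $s$,*

$$\mathbf E\Bigg[\prod_{i=1}^K\sqrt{\frac{q_s(i\mid X_i)}{q_\star(i\mid X_i)}}\ \Bigg|\ Y_{[K]}\Bigg]\le\exp\big(-H_s(Y_{[K]})\big).$$

This will control the error on the training galleries,

$$\widehat{\mathcal H}_n(s)=\sum_\Pi\frac{\omega_\Pi}n\sum_{I\in\Pi}H_s(Y_I).$$

### 2.2 The Gallery Process

Next we show that a score with large trimmed risk is very unlikely to look good on a random gallery.

**Theorem 2.1 (Lower Tail of the Gallery Error).** *For every score $s$ and every $\lambda\ge1$,*

$$\mathbf E\exp\Big(-\frac{H_s(Y_{[K]})}\lambda\Big)\le\exp\Big(-\frac{K\,\mathcal T_\lambda(s)}{13\lambda}\Big).$$

The factor $K$ in the exponent means that one gallery counts as $K$ observations.

### 2.3 Reshuffled Batches

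Both inequalities extend to every schedule $\omega$ by Hoeffding's (1963) averaging over partitions.

**Proposition 2.1.** *For every score $s$ and every $\lambda\ge1$, each of the random variables*

$$n\widehat{\mathcal H}_n(s)-\frac n2\Delta_n(s),\qquad \frac n\lambda\Big(\frac{\mathcal T_\lambda(s)}{13}-\widehat{\mathcal H}_n(s)\Big),\qquad \frac n{13}\mathcal T_1(s)-\frac n2\Delta_n(s)$$

*has an exponential with mean at most one. If $\mathscr S$ is finite and realizable, then*

$$\mathbf E\exp\big(n\mathcal T_1(\widehat s)/13\big)\le|\mathscr S|. \tag{2.1}$$

In particular, $\mathcal T_1(\widehat s)\le13\log(|\mathscr S|/\delta)/n$ with probability $1-\delta$. This is the in-batch counterpart of (1.1).

## 3 The Main Result

Throughout this section $\varepsilon$ is a critical radius of $\mathscr S$, $\delta\in(0,1)$, and

$$\gamma=\varepsilon^2+\frac{\log(3/\delta)}n.$$

**Theorem 3.1.** *Fix $\lambda\ge1$. With probability at least $1-\delta$, simultaneously for all $s\in\mathscr S$,*

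$$\mathcal T_\lambda(s)\le18\,\Delta_n(s)+C\lambda\gamma. \tag{3.1}$$

*If $\mathscr S$ is realizable, then $\mathcal T_\lambda(\widehat s)\le C\lambda\gamma$ on this event. Without realizability,*

$$\mathbf E\,\mathcal T_\lambda(\widehat s)\le18\inf_{s\in\mathscr S}\mathcal E(s)+C\lambda\Big(\varepsilon^2+\frac1n\Big). \tag{3.2}$$

Since (3.1) is uniform, it also covers approximate minimizers. It covers the CLIP loss as well, which is the sum of (1.2) and its mirror image with $X$ and $Y$ exchanged: add (3.1) to its mirror image. For that loss, realizability means that $\mathscr S$ contains $s_\star$ up to a constant, and the approximation term is the infimum of the sum of the two excess risks. The upper bounds below then change only in their absolute constants.

We now return to untrimmed risks.

**Corollary 3.1 (Hubs Are the Only Obstruction).** *Every score satisfies*

$$\tfrac14\mathrm{Hub}(s)\le\mathcal H(s)\le\mathrm{Hub}(s)+3\mathcal T_1(s).$$

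*Hence, if $\mathscr S$ is realizable, $\mathcal H(\widehat s)\le\mathrm{Hub}(\widehat s)+C\gamma$ with probability at least $1-\delta$.*

Say that $s$ has *range at most $B$* if $|s(x,y)-s(x,y')|\le B$ for almost all $x,y,y'$. Cosine similarity at temperature $\tau$ has range at most $2/\tau$. For $B\ge1$ define

$$\kappa(u)=u\log(1+e^B/u),\qquad u>0.$$

The function $\kappa$ is increasing, $\kappa(u)/u$ is decreasing, and $B\le\kappa(u)\le e^B$ for $u\ge1$.

**Corollary 3.2 (Bounded Logits).** *If $s_\star$ and all scores in $\mathscr S$ have range at most $B\ge1$, then*

$$\mathbf E\,\mathcal E(\widehat s)\le144B\inf_{s\in\mathscr S}\mathcal E(s)+C\kappa(K)\Big(\varepsilon^2+\frac1n\Big).$$

The next theorem shows that $\kappa$ is the correct factor. A learner is *proper* if it always returns an element of $\mathscr S$. It may otherwise use the $n$ pairs in any way, and it may be randomized.

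**Theorem 3.2 (The Exact Worst Case).** *Let $B\ge1$, let $1\le d\le n$ be an integer, and put*

$$\rho=\frac dn\,\kappa\Big(K\wedge\frac nd\Big).$$

1. *For every realizable class of at most $2^d$ scores of range at most $B$, we have $\mathbf E\,\mathcal E(\widehat s)\le90\rho$.*
2. *There is a class of $2^d$ scores of range at most $B$ for which every proper learner has expected excess risk at least $\rho/1610$ under some realizable law.*

With fresh negatives, (1.1) and (1.3) give an excess risk of order at most $Bd/n$. When $K\le e^{B/2}\wedge(n/d)$, the rate $\rho$ is of order $KBd/n$. In this regime reuse costs a full factor $K$.

This cost can be avoided by leaving the class at test time. Given a score $s$ and a test batch, put $\Lambda=\log(en)$ and let $\widehat b$ be the minimizer of least norm of the convex function

$$\Phi(b)=\sum_{i=1}^K\log\sum_{j=1}^Ke^{s(X_i,Y_j)-b_j}+\Lambda\sum_{j=1}^Kb_j,\qquad b\in[0,B]^K. \tag{3.3}$$

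The function $\Phi$ sees the queries only as an unordered collection, so it does not use the true matching. Let $q_{s-b}(\cdot\mid x)$ be the softmax of $(s(x,Y_j)-b_j)_{j\le K}$, and let

$$\mathcal E_{\rm bal}(s)=\frac1K\,\mathbf E\sum_{i=1}^K\mathrm{KL}\big(q_\star(\cdot\mid X_i)\,\|\,q_{s-\widehat b}(\cdot\mid X_i)\big).$$

**Corollary 3.3 (Balancing).** *Under the assumptions of Corollary 3.2,*

$$\mathbf E\,\mathcal E_{\rm bal}(\widehat s)\le144B\inf_{s\in\mathscr S}\mathcal E(s)+CB\log(en)\Big(\varepsilon^2+\frac1n\Big).$$

Finally, no correction is needed if the class cannot concentrate its errors on rare candidates. For independent $X\sim\mathsf P_X$ and $Y,Y'\sim\mathsf P_Y$, define

$$\|g\|_\circ^2=\mathbf E\bigg[\frac{r(X,Y)\,r(X,Y')}{r(X,Y)+r(X,Y')}\big(g(X,Y)-g(X,Y')\big)^2\bigg].$$

**Definition 3.1 (Regular Class).** Let $L\ge1$ and $\eta\in(0,1]$. A realizable class is *$(L,\eta)$-regular* if every $g=s-s_\star$ with $s\in\mathscr S$ satisfies

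$$\inf_a\|g(X_1,Y_1)-a(X_1)\|_{\Psi_1}\le L\|g\|_\circ^\eta<\infty,$$

where the infimum is over functions of the query.

This adapts the weakly sub-Gaussian classes of Ziemann et al. (2024), who use such an inequality to move mixing times into a burn-in for the square loss. The condition does not involve $K$, and it allows unbounded scores.

**Corollary 3.4 (Regular Classes).** *There is $c_\eta>0$, depending only on $\eta$, with the following property. If $\mathscr S$ is $(L,\eta)$-regular and $\gamma\le c_\eta L^{-16/\eta}$, then $\mathcal E(\widehat s)\le C\gamma$ with probability at least $1-\delta$.*

### 3.1 Further Comparison to Related Work

The closest results concern the loss (1.2) with fixed batches. Chen et al. (2024) and Oko et al. (2025) obtain estimation errors that decay as the inverse square root of the number of batches. Lin and Mei (2025) obtain order $n^{-1/2}$ in the number of pairs, with constants polynomial in $e^B$. Theorem 3.2 gives order $1/n$ for the excess risk, with the optimal dependence on $B$ and $K$. Corollaries 3.3 and 3.4 remove both $K$ and $e^B$ from the rate. The earlier bounds retain one advantage: being based on uniform convergence, they compare with the best score in the class with leading constant one.

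Arora et al. (2019) and Lei et al. (2023) study independent tuples, each with its own negatives. The latter obtain faster rates when the loss itself is small, which we do not require. Ma and Collins (2018) prove asymptotic normality with independently sampled negatives. Hieu and Ledent (2025, 2026) use U-statistics to bound generalization in supervised contrastive learning, where tuples are assembled from a fixed labeled pool.

On the technical side, exponentiating half the log-likelihood ratio is the classical argument behind (1.1). Using a prospective likelihood when the labels are fixed by design is familiar from case-control studies (Prentice and Pyke, 1979). The inequality in Lemma 2.3 is related to the $k$-sample e-variables of Turner et al. (2024). Splitting the analysis into a noise part and a one-sided lower bound follows Mendelson (2014). The main new step is Theorem 2.1, together with the trimmed risk that makes it true.

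Normalizing candidates at test time is an established remedy for hubs (Bogolin et al., 2022). The program (3.3) is a capped variant of the Sinkhorn normalization used by Park et al. (2022). Our contribution there is the guarantee.

## 4 Examples of Score Classes

For neural encoders, the temperature enters the estimation term of Theorem 3.1 only through a logarithm.

**Proposition 4.1 (Two-Tower Networks).** *Let $s_\theta(x,y)=\tau^{-1}\langle f_\theta(x),\tilde f_\theta(y)\rangle$, with $\theta$ in the unit ball of $\mathbb R^d$. Suppose that both encoders have norm at most one and are $A$-Lipschitz in $\theta$, uniformly over inputs. Then*

$$\varepsilon^2=\frac dn\log\Big(e+\frac{4An}\tau\Big)$$

*defines a critical radius whenever it is at most $1/4$.*

*Proof.* The map $\theta\mapsto s_\theta$ is $2A/\tau$-Lipschitz into the supremum norm, so $\log\mathcal N(u)\le d\log(1+4A/(\tau u))$. For $u\ge\varepsilon^2\ge1/n$ this is at most $n\varepsilon^2$, which gives (1.5). ∎

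For smooth scores, InfoNCE achieves the classical nonparametric rate at every batch size.

**Proposition 4.2 (Smoothness Classes).** *Let $X$ and $Y$ take values in unit cubes of positive dimensions summing to $d$, with marginal densities bounded below. Let $\mathscr S$ be a realizable ball in the Hölder space $C^\beta([0,1]^d)$ with $\beta>d/2$. Choose $A$ with $\log\mathcal N(u)\le Au^{-d/\beta}$, which is possible by Kolmogorov and Tikhomirov (1959). For all $n$ above a threshold that does not depend on $K$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat s)\le C_{\beta,d}\,(A/n)^{\frac{2\beta}{2\beta+d}}+C\,\frac{\log(3/\delta)}n.$$

*Proof.* Condition (1.5) holds with $\varepsilon^2$ a multiple of $(A/n)^{2\beta/(2\beta+d)}$. By Corollary 3.4, it remains to check regularity.

Let $s_0\in\mathscr S$ be the realizing score. Both sides of Definition 3.1 are unchanged by adding functions of $x$. We may therefore take $g$ to be $s-s_0$ minus its $\mathsf P_Y$-average in $y$. Since $\beta>1$, these functions are uniformly bounded and uniformly Lipschitz. Thus $|g|\ge\|g\|_\infty/2$ on a set of volume at least $c\|g\|_\infty^d$, and

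$$\|g\|_{L^2(\mathsf P_X\otimes\mathsf P_Y)}^2\ge c'\|g\|_\infty^{2+d},$$

where $c,c'>0$ depend only on the class and the marginals. If $s_0$ has range at most $B$, then $r\ge e^{-B}$. Hence $\|g\|_\circ^2\ge e^{-B}\|g\|^2_{L^2(\mathsf P_X\otimes\mathsf P_Y)}$, and $\mathscr S$ is regular with $\eta=2/(2+d)$. ∎

**Proposition 4.3 (Finite-Dimensional Classes).** *Let $\mathscr S$ be realizable and contained in a finite-dimensional space of functions $g$ with $\|g(X_1,Y_1)\|_{\Psi_1}<\infty$. Then $\mathscr S$ is $(L,1)$-regular for some $L$.*

*Proof.* Both $\|g\|_\circ$ and $\inf_a\|g-a\|_{\Psi_1}$ are finite seminorms on this space. Realizability gives $r>0$, so $\|g\|_\circ=0$ only if $g$ is a function of $x$. The second seminorm then vanishes too. In finite dimension it is therefore bounded by a multiple of the first. Apply this to $g=s-s_0$, with $s_0$ the realizing score. ∎

This includes bilinear heads of any rank on fixed bounded features.

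## 5 Summary

A sample of $n$ pairs with in-batch negatives is worth $n$ independent observations, except that it cannot rule out rare hubs. In the worst case, hubs cost a proper learner exactly the factor $\kappa(K\wedge n/d)$, up to absolute constants. Regular classes do not pay this factor, and balancing reduces it to $B\log(en)$ for any class of range $B$.

The lower bound applies only to proper learners. We do not know whether the logarithm in Corollary 3.3 is necessary, or whether the same guarantee is possible without seeing the other test queries. Our proof also does not cover losses that draw negatives from both views, as the original SimCLR loss does.

## A Controlling the Query and Gallery Processes

### A.1 Proof of Lemma 2.1

We include the standard argument. Let $f_j(\cdot\mid y_{<j})$ be the conditional density of the $j$th coordinate under $\mathsf Q$, relative to $\mathsf P_Y$. Draw $Y\sim\mathsf P$. For $j=1,\dots,K$, using fresh randomness, set $Y_j'=Y_j$ with probability $1\wedge f_j(Y_j\mid Y'_{<j})$. Otherwise draw $Y_j'$ from the law proportional to $(f_j(\cdot\mid Y'_{<j})-1)_+\mathsf P_Y$.

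Since $Y_j$ is independent of $Y'_{<j}$, the conditional density of $Y'_j$ given $Y'_{<j}$ is $f_j$. Thus $Y'\sim\mathsf Q$. By construction,

$$\mathbf P(Y'_j\ne Y_j\mid Y)\le\mathbf E\big[(1-f_j(Y_j\mid Y'_{<j}))_+\mid Y\big].$$

Jensen's inequality, the same independence, and the bound $(1-z)_+^2\le2(z\log z-z+1)$ give

$$\mathbf E\,\mathbf P(Y'_j\ne Y_j\mid Y)^2\le2\,\mathbf E\,\mathrm{KL}\big(f_j(\cdot\mid Y'_{<j})\mathsf P_Y\,\|\,\mathsf P_Y\big).$$

Sum over $j$ and apply the chain rule. ∎

### A.2 Proof of Lemma 2.2

The empty gallery is trivial. Otherwise fix $x$, and let $W_G=\sum_{j\in G}w_j$ and $\alpha=1-h^2(q_\star^G,q_s^G)\in[0,1]$. Solving the least squares problem and applying Lagrange's identity,

$$\min_a\sum_{j\in G}(\sqrt{r_j}-a\sqrt{w_j})^2=R_G-\frac{\big(\sum_{j\in G}\sqrt{r_jw_j}\big)^2}{W_G}=\sum_{\substack{j<k\\ j,k\in G}}\frac{(\sqrt{r_jw_k}-\sqrt{r_kw_j})^2}{W_G}. \tag{A.1}$$

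The middle expression equals $R_G(1-\alpha^2)=(1+\alpha)R_Gh^2(q_\star^G,q_s^G)$, which proves part 1. The left expression is monotone in $G$, which proves part 2.

For part 3, let $u_{jk}\ge0$ be the integral of the $(j,k)$ term on the right. These numbers sum to $F_s(Y_G)$. Apply (A.1) to $A\subset G$ and use $W_A\le W_G$ to get

$$F_s(Y_A)\ge\sum_{j<k}u_{jk}\mathbf 1\{j,k\in A\}.$$

Each indicator has mean at least $1-2z$. ∎

### A.3 Proof of Lemma 2.3

Given the gallery, the $K$ factors are independent. By (1.4), the $i$th has conditional mean

$$a_i=\int r_i\sqrt{q_s(i)/q_\star(i)}=\int R\sqrt{q_\star(i)\,q_s(i)},$$

where the first integrand is zero if $r_i=0$. Therefore

$$\sum_{i=1}^Ka_i=\int R\,\big(1-h^2(q_\star,q_s)\big)=K-H_s(Y_{[K]}).$$

Since $a_i\le e^{a_i-1}$, we conclude that $\prod_ia_i\le\exp(-H_s(Y_{[K]}))$. ∎

### A.4 Proof of Theorem 2.1

Write $Y=Y_{[K]}\sim\mathsf P$, and let $\mathsf Q$ have density proportional to $e^{-H_s/\lambda}$ relative to $\mathsf P$. Couple $Y$ with $Y'\sim\mathsf Q$ as in Lemma 2.1. By the definition of $\mathsf Q$,

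$$-\lambda\log\mathbf Ee^{-H_s(Y)/\lambda}=\mathbf EH_s(Y')+\lambda\,\mathrm{KL}(\mathsf Q\|\mathsf P). \tag{A.2}$$

Let $z_j=\mathbf P(Y_j'\ne Y_j\mid Y)$ and $G=\{j:z_j\le2/5\}$. This set is a function of $Y$. By Lemma 2.1,

$$\mathbf E(K-|G|)\le\frac{25}4\,\mathbf E\sum_jz_j^2\le\frac{25}2\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

Let $A=\{j\in G:Y'_j=Y_j\}$. Given $Y$, each $j\in G$ is missing from $A$ with probability at most $2/5$. Moreover $Y_A=Y'_A$. Using parts 1, 3, 2 and 1 of Lemma 2.2, in this order,

$$H_s(Y_G)\le F_s(Y_G)\le5\,\mathbf E[F_s(Y'_A)\mid Y]\le5\,\mathbf E[F_s(Y')\mid Y]\le10\,\mathbf E[H_s(Y')\mid Y].$$

Inserting this $G$ in Definition 2.1 gives

$$K\mathcal T_\lambda(s)\le10\,\mathbf EH_s(Y')+\tfrac{25}2\lambda\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

The right side is at most $13$ times (A.2). ∎

### A.5 Proof of Proposition 2.1

Each of the three variables is affine in $\omega$. By convexity of the exponential, it suffices to treat one partition $\Pi$. Given $Y_{[n]}$, the batches are independent, so Lemma 2.3 gives

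$$\mathbf E\big[e^{-n\Delta_n(s)/2}\mid Y_{[n]}\big]\le e^{-n\widehat{\mathcal H}_n(s)}.$$

The $n/K$ galleries are iid, so Theorem 2.1 gives

$$\mathbf E\,e^{-n\widehat{\mathcal H}_n(s)/\lambda}\le e^{-n\mathcal T_\lambda(s)/(13\lambda)}.$$

These prove the first two claims. Combining them with $\lambda=1$ proves the third.

If $\mathscr S$ is realizable, then $\Delta_n(\widehat s)\le0$. Hence

$$e^{n\mathcal T_1(\widehat s)/13}\le\sum_{s\in\mathscr S}e^{n\mathcal T_1(s)/13-n\Delta_n(s)/2},$$

and (2.1) follows by taking expectations. ∎

## B Finishing the Proof of Theorem 3.1

Put $t=\log(3/\delta)\ge1$, so that $\gamma=\varepsilon^2+t/n$.

**Nets.** Let $\varepsilon_m=2^{-m}\varepsilon$. Let $\bar m\ge0$ be the largest integer with $\varepsilon_{\bar m+1}\ge\varepsilon^2$. It exists because $\varepsilon\le1/2$, and it satisfies $\varepsilon_{\bar m}<4\varepsilon^2$. Since $\mathcal N$ is nonincreasing, (1.5) gives

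$$\sum_{m=0}^{\bar m}\varepsilon_m\sqrt{\log\mathcal N(\varepsilon_m)}\le2\sqrt n\,\varepsilon^2. \tag{B.1}$$

In particular $\log\mathcal N(\varepsilon)\le4n\varepsilon^2$. For $m\le\bar m$, fix a minimal $\varepsilon_m$-net and let $\pi_ms$ be a point of it within distance $\varepsilon_m$ of $s$.

**The coarsest net.** Apply Markov's inequality and a union bound to the first two variables in Proposition 2.1. With probability at least $1-2e^{-t}$, every $s'$ in the $\varepsilon$-net satisfies

$$2\widehat{\mathcal H}_n(s')\le\Delta_n(s')+8\gamma,\qquad \mathcal T_\lambda(s')\le13\widehat{\mathcal H}_n(s')+52\lambda\gamma. \tag{B.2}$$

**Fluctuations.** For scores with $\|s-s'\|_\infty\le u$, let

$$Z(s,s')=\mathcal L_n(s)-\mathcal L_n(s')-\mathbf E[\mathcal L_n(s)-\mathcal L_n(s')\mid Y_{[n]}].$$

We have $|\log q_s^I-\log q_{s'}^I|\le2u$. Grouping the terms of (1.2) by query, $\mathcal L_n(s)-\mathcal L_n(s')$ is an average of $n$ variables in $[-2u,2u]$ that are independent given $Y_{[n]}$. Thus $|Z(s,s')|\le4u$, and Hoeffding's inequality gives

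$$\mathbf P\big(Z(s,s')<-u\sqrt{8v/n}\big)\le e^{-v},\qquad v>0.$$

For $1\le m\le\bar m$ there are at most $\mathcal N(\varepsilon_m)^2$ pairs $(\pi_ms,\pi_{m-1}s)$, each at distance at most $3\varepsilon_m$. Apply the last display to them with $v_m=2\log\mathcal N(\varepsilon_m)+m+t$. The total failure probability is at most $e^{-t}\sum_{m\ge1}e^{-m}\le e^{-t}$. Outside this event, telescoping and (B.1) give, for all $s\in\mathscr S$,

$$Z(s,\pi_0s)\ge-4\varepsilon_{\bar m}-\sum_{m=1}^{\bar m}3\varepsilon_m\sqrt{8v_m/n}\ge-C\big(\varepsilon^2+\varepsilon\sqrt{t/n}\big)\ge-C\gamma. \tag{B.3}$$

**Conditional means.** Fix $s$ and put $s'=\pi_0s$. For a batch $I$ and a query $x$, let $\xi_j=(s-s')(x,Y_j)\in[-\varepsilon,\varepsilon]$. By Jensen's inequality and (1.3),

$$\begin{aligned}
\sum_{j\in I}q_\star^I(j)\log\frac{q_{s'}^I(j)}{q_s^I(j)}
&=\log\sum_{j\in I}q^I_{s'}(j)e^{\xi_j}-\sum_{j\in I}q_\star^I(j)\xi_j\\
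&\ge\sum_{j\in I}\big(q^I_{s'}(j)-q^I_\star(j)\big)\xi_j\\
&\ge-\sqrt8\,\varepsilon\,h(q_\star^I,q_{s'}^I)\ \ge\ -\tfrac12h^2(q_\star^I,q_{s'}^I)-4\varepsilon^2.
\end{aligned}$$

Multiply by $R_I$, integrate, and sum over batches and partitions with weights $\omega_\Pi/n$. By (1.4),

$$\mathbf E[\mathcal L_n(s)-\mathcal L_n(s')\mid Y_{[n]}]\ge-\tfrac12\widehat{\mathcal H}_n(s')-4\varepsilon^2. \tag{B.4}$$

**Conclusion.** The events (B.2) and (B.3) hold together with probability at least $1-3e^{-t}=1-\delta$. On their intersection, (B.4) gives

$$\Delta_n(s)\ge\Delta_n(s')-\tfrac12\widehat{\mathcal H}_n(s')-C\gamma\ge\tfrac32\widehat{\mathcal H}_n(s')-C\gamma.$$

For every gallery, Hoeffding's lemma gives $\mathrm{KL}(q^G_{s'}\|q^G_s)\le\varepsilon^2/2$, so $h^2(q_{s'}^G,q_s^G)\le\varepsilon^2/4$. By the triangle inequality for $h$,

$$\mathcal T_\lambda(s)\le2\mathcal T_\lambda(s')+\varepsilon^2/2\le26\widehat{\mathcal H}_n(s')+C\lambda\gamma\le18\Delta_n(s)+C\lambda\gamma.$$

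The last step uses $26\le18\cdot\frac32$ and $\widehat{\mathcal H}_n(s')\ge0$. This proves (3.1). The realizable case follows from $\Delta_n(\widehat s)\le0$.

For (3.2), let $U=(\mathcal T_\lambda(\widehat s)-18\Delta_n(\widehat s))_+$. Integrating the tail bound (3.1) gives $\mathbf EU\le C\lambda(\varepsilon^2+1/n)$. Every fixed $s\in\mathscr S$ satisfies $\mathcal T_\lambda(\widehat s)\le U+18\Delta_n(s)$. Take expectations and minimize over $s$. ∎

## C Proof of the Corollaries to Theorem 3.1

In this appendix $G\subset[K]$, $S=[K]\setminus G$ and $m=|S|$.

### C.1 Proof of Corollary 3.1

For nonempty $G$, write $h_G^2=h^2(q_\star^G,q_s^G)$. Keeping only the terms in $G$,

$$1-h^2(q_\star,q_s)\ge\sqrt{q_\star(G)q_s(G)}\,(1-h_G^2)\ge q_\star(G)\,q_s(G)\,(1-h_G^2).$$

Hence $h^2(q_\star,q_s)\le q_\star(S)+q_s(S)+q_\star(G)h_G^2$. Multiply by $R$ and integrate. Since $N_j(s)=\int Rq_s(j)$,

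$$H_s(Y_{[K]})\le m+\sum_{j\in S}N_j(s)+H_s(Y_G)\le H_s(Y_G)+3m+\sum_{j=1}^K(N_j(s)-2)_+.$$

This also holds for empty $G$. Minimizing over $G$ and taking expectations proves the upper bound.

For the lower bound, integrate the inequality $q_s(j)\le2q_\star(j)+2(\sqrt{q_s(j)}-\sqrt{q_\star(j)})^2$ against $R$. This gives

$$(N_j(s)-2)_+\le2\int R\big(\sqrt{q_s(j)}-\sqrt{q_\star(j)}\big)^2.$$

The right sides sum to $4H_s(Y_{[K]})$. ∎

### C.2 Proof of Corollary 3.2

**Lemma C.1 (Restoring Discarded Candidates).** *Let $s$ and $s_\star$ have range at most $B\ge1$. Let $b_j=\theta\mathbf 1\{j\in S\}$ with $\theta\in\{0,B\}$. Then*

$$\int R\,\mathrm{KL}(q_\star\|q_{s-b})\le8B\,H_s(Y_G)+3Bm+K\log\big(1+me^{B-\theta}/K\big).$$

*Proof.* Write $q=q_{s-b}$. Its logits have range at most $2B$, so $q_\star\le e^{3B}q$. This settles the case of empty $G$. Otherwise, $q$ conditioned on $G$ is $q_s^G$, and

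$$\mathrm{KL}(q_\star\|q)=q_\star(G)\,\mathrm{KL}(q_\star^G\|q_s^G)+\sum_{j\in S}q_\star(j)\log\frac{q_\star(j)}{q(j)}+q_\star(G)\log\frac{q_\star(G)}{q(G)}.$$

Integrate each term against $R$. Since $q_\star^G\le e^{2B}q_s^G$, (1.3) bounds the first by $8BH_s(Y_G)$. The second is at most $3Bm$.

For the third, each softmax weight in $S$ is at most $e^{B-\theta}$ times each weight in $G$. Thus $1/q(G)\le1+me^{B-\theta}/|G|$. The third term is therefore at most $|G|\log(1+me^{B-\theta}/|G|)$, which does not decrease when $|G|$ is replaced by $K$. ∎

Take $\theta=0$, and note that $\mathcal E(s)=K^{-1}\mathbf E\int R\,\mathrm{KL}(q_\star\|q_s)$. Since $m$ is an integer, $K\log(1+me^B/K)\le m\kappa(K)$. Also $3B+\kappa(K)\le8\kappa(K)$. Minimizing over $G$ gives

$$\mathcal E(s)\le8B\,\mathcal T_{\kappa(K)/B}(s)\le8\kappa(K)\,\mathcal T_1(s). \tag{C.1}$$

The corollary follows from the first inequality and (3.2) with $\lambda=\kappa(K)/B\ge1$. ∎

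We record one more consequence. If $G$ attains the minimum in $\mathcal T_1(s)$, then $\mathbf Em/K\le\mathcal T_1(s)$. Lemma C.1 and Jensen's inequality give

$$\mathcal E(s)\le8B\,\mathcal T_1(s)+\log\big(1+e^B\mathcal T_1(s)\big). \tag{C.2}$$

### C.3 Proof of Corollary 3.3

Fix $s$ and a test batch. Let

$$V(b)=\sum_{i=1}^K\mathrm{KL}\big(q_\star(\cdot\mid X_i)\|q_{s-b}(\cdot\mid X_i)\big),\qquad c_j=\sum_{i=1}^Kq_\star(j\mid X_i).$$

Expanding the logarithms shows that $V(b)-\Phi(b)-\sum_j(c_j-\Lambda)b_j$ does not depend on $b$. Since $\widehat b$ minimizes $\Phi$, every $b\in[0,B]^K$ satisfies

$$V(\widehat b)\le V(b)+\sum_j(c_j-\Lambda)(\widehat b_j-b_j)\le V(b)+\Lambda\sum_jb_j+B\sum_j(c_j-\Lambda)_+. \tag{C.3}$$

Given the gallery, $c_j$ is a sum of independent variables in $[0,1]$ with total mean $\int Rq_\star(j)=1$. Hence $\mathbf Ee^{c_j}\le e^{e-1}$. Using $z_+\le e^{z-1}$,

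$$\mathbf E(c_j-\Lambda)_+\le e^{e-2-\Lambda}\le1/n.$$

Let $G$ attain the minimum in $\mathcal T_\Lambda(s)$ and take $b_j=B\mathbf 1\{j\in S\}$. This vector depends only on the gallery. By (1.4) and Lemma C.1 with $\theta=B$,

$$\mathbf E[V(b)\mid Y_{[K]}]+\Lambda\sum_jb_j\le8BH_s(Y_G)+(3B+1+\Lambda B)m\le8B\big(H_s(Y_G)+\Lambda m\big).$$

Taking expectations in (C.3) gives $\mathcal E_{\rm bal}(s)\le8B\mathcal T_\Lambda(s)+B/n$. Now apply (3.2) with $\lambda=\Lambda$. ∎

### C.4 Proof of Corollary 3.4

Fix $s\in\mathscr S$, and write $g=s-s_\star$ and $g_j=g(x,Y_j)$. Given $X_1$ and the gallery, draw $J\sim q_\star(\cdot\mid X_1)$, and put

$$D=g(X_1,Y_J)-g(X_1,Y_1).$$

By (1.4) and exchangeability, every $\varphi\ge0$ satisfies

$$\mathbf E\varphi(X_1,Y_1,Y_J)=\frac1K\,\mathbf E\int\sum_{j,k}\frac{r_jr_k}R\,\varphi(x,Y_j,Y_k). \tag{C.4}$$

So $(X_1,Y_1,Y_J)$ and $(X_1,Y_J,Y_1)$ have the same law. In particular $D$ is symmetric, and regularity gives $\|D\|_{\Psi_1}\le2L\|g\|_\circ^\eta<\infty$.

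**Step 1: removing $K$ from the norm.** For each $x$,

$$\sum_{j,k}\frac{r_jr_k}R(g_j-g_k)^2=2\min_a\sum_jr_j(g_j-a)^2\ge\frac2{K-1}\sum_{j<k}\frac{r_jr_k}{r_j+r_k}(g_j-g_k)^2.$$

The inequality follows by writing the sum over $j$ as $(K-1)^{-1}$ times a sum over pairs, and minimizing for each pair separately. By (C.4), $\|g\|_\circ\le\sigma$, where $\sigma=\|D\|_{L^2}<\infty$. Therefore

$$\psi:=\|D\|_{\Psi_1}\le2L\sigma^\eta. \tag{C.5}$$

**Step 2: the clipped second moment.** For $j\in G$ let $\ell_j=\log(q_s^G(j)/q_\star^G(j))$, so that $g_j-g_k=\ell_j-\ell_k$. We use

$$\ell^2\wedge1\le7(1-e^{\ell/2})^2,\qquad (\ell_j-\ell_k)^2\wedge1\le2(\ell_j^2\wedge1)+2(\ell_k^2\wedge1).$$

They give

$$\sum_{j,k\in G}\frac{r_jr_k}R\big((g_j-g_k)^2\wedge1\big)\le28\sum_{j\in G}r_j(1-e^{\ell_j/2})^2=56\,R_G\,h^2(q_\star^G,q_s^G).$$

The pairs that meet $S$ contribute at most $2\sum_{j\in S}r_j$, which integrates to $2m$. By (C.4),

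$$\mathbf E[D^2\wedge1]\le56\,\mathcal T_1(s). \tag{C.6}$$

**Step 3: the excess risk.** We have $q_\star(1)/q_s(1)=\sum_kq_\star(k)e^{g_k-g_1}$. Using $\log z\le z-1$ and the symmetry of $D$,

$$\mathcal E(s)\le\mathbf E[\cosh D-1]\le\mathbf E[D^2\wedge1]+\mathbf E\big[e^{|D|}\mathbf 1\{|D|>1\}\big]. \tag{C.7}$$

**Step 4: the tail.** Let $v>0$ satisfy $56\mathcal T_1(s)\le v\le(93L^2)^{-8/\eta}$. By (C.6), $\mathbf P(|D|>1)\le v$. Cauchy–Schwarz and (C.5) give

$$\sigma^2\le v+\|D\|_{L^4}^2\sqrt v\le v+64L^2\sigma^{2\eta}\sqrt v\le65L^2\sqrt v\,(1\vee\sigma^2).$$

Since $65L^2\sqrt v<1$, this forces $\sigma<1$. Hence $\sigma^2\le65L^2\sqrt v$ and $\psi\le17L^2v^{\eta/4}$.

Put $\nu=v^{-\eta/8}\ge93L^2$, so that $e\psi\nu\le1/2$. From $\mathbf E|D|^k\le(k\psi)^k\le k!\,(e\psi)^k$ we get $\mathbf Ee^{\nu|D|}\le2$. The last term of (C.7) is therefore at most $2e^{1-\nu}$. This is at most $v$ once $v$ is below a constant depending only on $\eta$, and then $\mathcal E(s)\le2v$.

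By Theorem 3.1 with $\lambda=1$, we have $56\mathcal T_1(\widehat s)\le C\gamma$ with probability at least $1-\delta$. Take $v=C\gamma$. Both smallness conditions on $v$ hold when $\gamma\le c_\eta L^{-16/\eta}$. ∎

## D Proof of Theorem 3.2

**Upper bound.** Realizability implies that $s_\star$ has range at most $B$. By (2.1) and Jensen's inequality, $\mathbf E\mathcal T_1(\widehat s)\le13\log|\mathscr S|/n\le10d/n$. Then (C.1) gives $\mathbf E\,\mathcal E(\widehat s)\le80\kappa(K)d/n$. By (C.2) and concavity, we also have

$$\mathbf E\,\mathcal E(\widehat s)\le\frac{80Bd}n+10\log\Big(1+\frac{e^Bd}n\Big)\le\frac{90d}n\,\kappa(n/d).$$

Take the smaller of the two bounds.

**The hard class.** Let the candidate space be $\{0\}\cup([d]\times\{\pm1\})$. For $\sigma\in\{\pm1\}^d$, let $Y$ equal $(\ell,\sigma_\ell)$ with probability $1/(8n)$ for each $\ell\in[d]$, and $0$ otherwise. Let $X$ have a fixed law and be independent of $Y$, so that $s_\star=0$. Define

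$$s_\sigma(x,y)=B\,\mathbf 1\{y=(\ell,-\sigma_\ell)\text{ for some }\ell\}.$$

These $2^d$ scores have range at most $B$. Under the law indexed by $\sigma$, the score $s_\sigma$ vanishes almost surely, so that law is realizable.

Draw $\sigma$ uniformly, and let the learner return $s_{\widehat\sigma}$. A fresh candidate receives the score $B$ with probability

$$p=\frac{|\{\ell:\widehat\sigma_\ell\ne\sigma_\ell\}|}{8n}\le\frac d{8n}.$$

Each index $\ell$ is absent from the sample with probability $(1-1/(8n))^n\ge7/8$. In that case $\sigma_\ell$ is uniform given the sample. Therefore

$$\mathbf Ep\ge\frac{7d}{128n}. \tag{D.1}$$

**The loss on one gallery.** The posterior $q_\star$ is uniform. If a fraction $z$ of the gallery has score $B$, the divergence from $q_\star$ to the learner's retrieval distribution is

$$\phi(z)=\chi(z)-Bz\ge0,\qquad \chi(z)=\log\big(1+z(e^B-1)\big).$$

The function $\chi$ is concave in $z$ and vanishes at $z=0$. It is convex in $B$ and vanishes at $B=0$. So for $0<z\le3/4$ and $B\ge1$,

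$$\frac{\chi(z)}{Bz}\ge\frac43\log\Big(\frac14+\frac{3e}4\Big)>\frac{11}{10}.$$

Since also $e^B-1\ge e^B/2$,

$$\phi(z)\ge\frac{\chi(z)}{11}\ge\frac{\log(1+ze^B)}{22}=\frac z{22}\,\kappa(1/z),\qquad 0<z\le\tfrac34. \tag{D.2}$$

**Averaging over the gallery.** Condition on $\sigma$ and $\widehat\sigma$. The excess risk is $\mathbf E\phi(m/K)$ with $m\sim\mathrm{Bin}(K,p)$. For $m'\sim\mathrm{Bin}(K-1,p)$ and any function $f$, we have $\mathbf E[(m/K)f(m)]=p\,\mathbf Ef(1+m')$. With $z=(1+m')/K$, (D.2) gives

$$\mathcal E(s_{\widehat\sigma})\ge\frac p{22}\,\mathbf E\big[\kappa(1/z)\,\mathbf 1\{z\le3/4\}\big].$$

By Markov's inequality, $m'\le2Kp$ with probability at least $1/2$. On that event, with $M=K\wedge(n/d)$,

$$z\le\frac1K+\frac d{4n}\le\frac34\wedge\frac2M,\qquad\text{so}\qquad\kappa(1/z)\ge\kappa(M/2)\ge\frac{\kappa(M)}2.$$

Thus $\mathcal E(s_{\widehat\sigma})\ge p\,\kappa(M)/88$. By (D.1), the expected excess risk averaged over $\sigma$ is at least

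$$\frac7{128\cdot88}\cdot\frac dn\,\kappa(M)\ge\frac\rho{1610}.$$

The same bound therefore holds for at least one $\sigma$. ∎
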